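\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ $\Box$\medskip}
\numberwithin{equation}{section}

\newcommand{\Et}{\tilde{\mathbb{E}}}
\newcommand{\Eh}{\hat{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\qv}{\langle B\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\bD}{\mathbf{D}}

\begin{document}

\title{Relationship between robust and classical optimal controls under convex expectation}
\author{Claude}
\date{Autonomous unpublished manuscript}
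\maketitle

\textbf{Abstract}. We ask how well an optimal control under volatility uncertainty can perform in an individual model. The robust cost is a convex expectation, dominated by $G$-expectation, of running and terminal costs. Suppose that the coefficients are bounded, smooth and uniformly elliptic, that the classical Hamiltonian is strongly convex in the control, and that the ambiguity is small. We construct a single control which is optimal in every constant-volatility model away from the initial worst case, and whose robust cost is arbitrarily close to the minimum. The minimum is attained in three cases, which include scalar systems driven by $B$ and $\qv$. If the diffusion is uncontrolled, requiring robustness also leaves the optimal value unchanged in every stochastic volatility model that initially stays away from the worst case. For Lipschitz data and ambiguity of any size, we prove that the least robust cost of approximating a given control in a model with bounded penalty is the superhedging price of an American option. For constant volatility, we describe the resulting trade-off by a variational inequality.

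\section{Introduction}

Peng's $G$-expectation \cite{P2019} describes volatility uncertainty through a nondominated family $\cP$ of martingale laws for the canonical process $B$ (see \cite{DHP,DNS}). A convex $\tilde G$-expectation $\Et$ dominated by it attaches a penalty to each of these laws. Consider the control system
\begin{equation}
dX_t^u=b(t,X_t^u,u_t)dt+h(t,X_t^u,u_t):d\qv_t+\sigma(t,X_t^u,u_t)dB_t,\quad X_0^u=x_0\in\R^n, \label{state}
\end{equation}
where $h:d\qv=\sum_{i,j}h^{ij}d\langle B^i,B^j\rangle$, and the robust cost
\begin{equation}
J(u)=\Et\left[\Phi(X_T^u)+\int_0^Tf(t,X_t^u,u_t)dt+\int_0^Tg(t,X_t^u,u_t):d\qv_t\right]. \label{cost}
\end{equation}
Replacing $\Et$ by $E_P$ gives the classical cost $J_P(u)$ in the model $P\in\cP$. The maximum principle (MP) and the dynamic programming principle (DPP) for such problems are due to Hu and Ji \cite{HJ0,HJ1} in the sublinear case, and to Li and Hu \cite{LH1} and Hu, Ji and Li \cite{HJL} in the convex case.

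Li \cite{L1} and Li and Hu \cite{LH2} connected the two principles for scalar systems with $b=f=0$. Let $X^*$ be an optimal state, $Y^*$ its cost-to-go and $V$ the value function. Under smoothness assumptions they obtained $Y_t^*=V(t,X_t^*)$ and the usual formulas for the adjoint process, but only under certain worst-case reference probabilities. Without smoothness, \cite{LH2} locates the first-order jets of $V$ on the event $\{Y_t^*=V(t,X_t^*)\}$ and notes that the method gives nothing on its complement. An example in \cite{L1} shows that the equality can fail in other models.

The true model is usually not the worst one. This raises the question studied here: what does robust optimality require of a control in the other models, and how much must it cost there? The feedback given by the HJB equation is in general suboptimal in those models. In the opposite direction, Bartl, Neufeld and Park \cite{BNP} proved, for convex trading problems with ambiguity of size $\eps$, that the classical optimizer is robustly optimal up to $O(\eps^2)$. Their strategies do not react to the realized volatility. The admissible controls of $G$-expectation theory can react to it, and we show that this can remove the conflict between the two objectives altogether.

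Our first main result is Theorem \ref{free}. It assumes bounded, smooth and uniformly elliptic coefficients, a convex control domain, a classical Hamiltonian that is strongly convex in the control, and small ambiguity. No convexity in the state is needed. It gives \emph{one control that is robustly optimal and is also optimal in every constant-volatility model} whose volatility is separated from the worst case at $(0,x_0)$. If $\sigma$ is uncontrolled, it also shows that restricting to robustly optimal controls does not raise $\inf J_P$, for \emph{every} model $P$ whose realized volatility is so separated on an initial time interval. Such a $P$ may be non-Markovian, incomplete, or a Bayesian mixture. Robust optimality here is exact in three cases, listed in (E) below, one of which is the scalar system with $b=f=0$. Otherwise it holds up to an arbitrarily small error that is independent of $\eps$.

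Our second main result, Theorem \ref{envelope}, needs only Lipschitz data. It allows degenerate noise, any compact control domain and ambiguity of any size. For a model $P$ with bounded penalty, it identifies the lower semicontinuous envelope of $J$ in $L^2(dt\times dP)$ as the superhedging price of an American option. This characterizes all limits under $P$ of robust minimizing sequences. For constant volatility, Theorem \ref{frontier} then determines the trade-off between $J_P$ and $J$. Example \ref{exa} exhibits an exact size of ambiguity at which robustness stops being free. In contrast to \cite{L1,LH2}, our running costs do not depend on $Y$.

The underlying idea has precedents. When nature departs from the worst case it gives up some cost, and the controller may spend this amount. Ganzfried and Sandholm \cite{GS} used this principle in repeated games, and Iancu and Trichakis \cite{IT} showed that solutions of robust linear programs can be improved away from the worst case. Minimizing a Bayes risk under a bound on the maximal risk goes back to Hodges and Lehmann \cite{HL}. Using a multiplier as a state variable is the method of Marcet and Marimon \cite{MM}. Adaptive robust control \cite{BCC} differs from our problem because it shrinks the uncertainty set, whereas we keep the guarantee against all of $\cP$.

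Two difficulties arise in continuous time. First, nothing has been saved at time $0$, and nature may choose to look harmless exactly on those paths where this costs it nothing. We handle this with the cut-off (\ref{chi}) and the occupation estimate (\ref{occupation}). Second, an admissible control must be quasi-continuous, so it cannot simply test whether a given model is in force. We replace such a test by an approximate superhedging account and change the control when the account is exhausted.

Section 2 collects the notation and the known results that we use. Section 3 contains the main results and the example. A perturbation estimate for the HJB equation is proved in the appendix.

\section{Preliminaries}

Let $T>0$, let $B$ be the canonical process on $\Omega_T=C_0([0,T];\R^d)$, and put $\mathcal F_t=\sigma(B_s:s\le t)$. On the space $\mathbb S_d$ of symmetric matrices we write $A:A'=\mathrm{tr}(AA')$ and $|A|^2=A:A$. Let $\Gamma\subset\mathbb S_d$ be a nonempty compact convex set of positive definite matrices and let $G(A)=\frac12\max_{\gamma\in\Gamma}A:\gamma$. Let $\tilde G:\mathbb S_d\to\R$ be convex and dominated by $G$, that is,
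\[
\tilde G(0)=0,\qquad \tilde G(A)-\tilde G(A')\le G(A-A').
\]
We use the expectations $\Eh_t$, $\Et_t$ and the spaces $Lip(\Omega_t)$, $L_G^p(\Omega_t)$, $M_G^0(0,T)$, $M_G^2(0,T)$ of \cite{P2019}. Set
\[
\ell(\gamma)=\sup_{A\in\mathbb S_d}\left\{\tfrac12A:\gamma-\tilde G(A)\right\}\in[0,\infty].
\]
Then $\ell$ is convex, lower semicontinuous and infinite outside $\Gamma$, and $\tilde G(A)=\max_{\gamma\in\Gamma}\{\frac12A:\gamma-\ell(\gamma)\}$.

Let $\cP$ be the set of probabilities under which $B$ is a martingale and $d\qv_t=\gamma_tdt$ with $\gamma_t\in\Gamma$. This set represents $\Eh$ (see \cite{DHP,DNS}). The accumulated penalty is $\Lambda_t=\int_0^t\ell(\gamma_s)ds$, which vanishes if $\tilde G=G$. The law under which $\gamma_t\equiv\gamma$ is denoted by $P_\gamma$. We need the following explicit form of the representation in \cite{LH1}.

\begin{lemma}\label{rep}
Let $\xi\in L_G^1(\Omega_T)$. If $P\in\cP$ and $E_P[\Lambda_T]<\infty$, then $\Et_t[\xi]-\Lambda_t$ is a $P$-supermartingale. Moreover, $\Et[\xi]=\sup_{P\in\cP}E_P[\xi-\Lambda_T]$.
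\end{lemma}

\begin{proof}
By density we may assume $\xi\in Lip(\Omega_T)$. Between two consecutive times on which $\xi$ depends, we have $\Et_t[\xi]=w(t,B_t)$, where the earlier values of $B$ are parameters and $\partial_tw+\tilde G(D^2w)=0$. The function $w$ is bounded, continuous and Lipschitz in space. By the Evans--Krylov theorem \cite{K2}, it is $C^{1,2}$ before the right endpoint. The drift of $w(t,B_t)-\Lambda_t$ is $\frac12D^2w:\gamma_t-\ell(\gamma_t)-\tilde G(D^2w)\le0$, which proves the first assertion.

The drift vanishes if $\gamma_t$ is a Borel selection of $2\partial\tilde G(D^2w(t,B_t))$. The corresponding nondegenerate SDE has a weak solution by \cite[Section 2.6]{K1}. Concatenate the laws of the increments of these solutions, with the parameters rounded to a fine grid. The resulting $P\in\cP$ makes $E_P[\xi-\Lambda_T]$ arbitrarily close to $\Et[\xi]$.
\end{proof}

The following assumption is always in force.

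\begin{description}
\item[(A1)] $U\subset\R^m$ is nonempty and compact. The functions $b$, $h^{ij}=h^{ji}$, $\sigma$, $f$, $g^{ij}=g^{ji}$ and $\Phi$ are continuous, and are Lipschitz in $(x,v)\in\R^n\times U$ uniformly in $t$.
\end{description}

The set of admissible controls is $\cU=M_G^2(0,T;U)$. Let $\cU^t$ consist of the admissible controls on $[t,T]$ that depend only on the increments of $B$ after $t$. Write $J(t,x,u)$ and $J_{P_\gamma}(t,x,u)$ for the costs starting from $(t,x)$, and $V(t,x)$ and $V^\gamma(t,x)$ for their infima over $\cU^t$. Set
\begin{gather*}
\xi_t^u=V(t,X_t^u)+\int_0^tf(s,X_s^u,u_s)ds+\int_0^tg(s,X_s^u,u_s):d\qv_s,\\
\cU_\eta^*=\{u\in\cU:J(u)\le V(0,x_0)+\eta\},\quad\eta\ge0.
\end{gather*}
Thus $J(u)=\Et[\xi_T^u]$, $J_P(u)=E_P[\xi_T^u]$, and $\cU_0^*$ is the set of optimal controls. For $z=(p,A)\in\R^n\times\mathbb S_n$, define
\[
F(t,x,z,v)=\sigma^TA\sigma+2(p\cdot h^{ij})_{i,j}+2g,\qquad H=\tilde G(F)+p\cdot b+f,\qquad H^\gamma=\tfrac12F:\gamma+p\cdot b+f,
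\]
with the coefficients evaluated at $(t,x,v)$. We abbreviate the space derivatives $(D\varphi,D^2\varphi)$ by $\bD\varphi$.

The next theorem is taken from \cite{HJL}. See Theorems 4.3, 4.5 and 5.1, Proposition 4.4, Lemmas 4.6 and 4.10, and estimate (4.30) there.

\begin{theorem}\label{known}
Let (A1) hold.
\begin{description}
\item[(i)] $|V(t,x)-V(s,x')|\le C|x-x'|+C(1+|x|)|t-s|^{1/2}$, and $V$ is the unique viscosity solution of
\begin{equation}
\partial_tV+\min_{v\in U}H(t,x,\bD V,v)=0,\quad V(T,\cdot)=\Phi. \label{HJB}
\end{equation}
\item[(ii)] For $u\in\cU$ and $t\le T$ we have $\xi_t^u\le\Et_t[\xi_T^u]$, q.s. For each $\eta>0$ there is a $u'\in\cU$, equal to $u$ on $[0,t)$, such that $\Eh[|\Et_t[\xi_T^{u'}]-\xi_t^u|]\le\eta$.
\item[(iii)] Call a random variable elementary if it takes finitely many values and the indicators of its level sets belong to $L_G^2(\Omega_t)$. Such variables are dense in $L_G^2(\Omega_t)$.
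\end{description}
\end{theorem}

For $P\in\cP$, let $\mathbb F^P=(\mathcal F_t^P)$ be the usual augmentation of $(\mathcal F_t)$ and let $\mathcal T_P$ be the set of its stopping times with values in $[0,T]$. Let $\cU_P$ be the set of $\mathbb F^P$-progressive $U$-valued processes, with $\|u\|_P^2=E_P\int_0^T|u_t|^2dt$. For $u\in\cU_P$, the quantities $X^u$, $\xi^u$ and $J_P(u)$ are defined under $P$, and standard SDE estimates give
\begin{equation}
E_P\left[\sup_{s\le t}\left(|X_s^u-X_s^{u'}|^2+|\xi_s^u-\xi_s^{u'}|^2\right)\right]\le CE_P\int_0^t|u_s-u_s'|^2ds. \label{stab}
\end{equation}
The set $\cU$ is dense in $\cU_P$. Indeed, one approximates by a process in $M_G^0$, makes its coefficients elementary, and replaces each value by a nearest point of $U$.

Finally, put $\cM(P)=\{Q\in\cP:Q\sim P\}$, the set of equivalent martingale measures for $B$. We use Kramkov's superhedging theorem for American options \cite[Theorem 3.3]{Kr}.

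\begin{theorem}\label{kramkov}
Let $(\Xi_t)$ be nonnegative, continuous and $\mathbb F^P$-adapted, and suppose that $S=\sup_{Q\in\cM(P)}\sup_{\tau\in\mathcal T_P}E_Q[\Xi_\tau]$ is finite. Then there is a predictable $Z$ such that, $P$-a.s., $\int_0^T|Z_t|^2dt<\infty$ and $\Xi_t\le S+\int_0^tZ_sdB_s$ for all $t$.
\end{theorem}

If $\mathcal F_0^P$ is not trivial, one reduces to the trivial case by adding a time interval $[-1,0)$ on which the filtration is trivial and the processes are constant.

\section{Main results}

Below, the value of $C$ may differ between occurrences. We begin with small ambiguity around a fixed positive definite matrix $\gamma^0$, and write $V^0=V^{\gamma^0}$.

\begin{description}
\item[(A2)] $U$ is convex. The functions $b,h,\sigma,f,g$ are of class $C_b^2$ in $(t,x,v)$, $\Phi\in C_b^4(\R^n)$, and $\sigma\sigma^T$ is uniformly positive definite.
\end{description}

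Let $\|\cdot\|_\alpha$ be the parabolic H\"older norm on $[0,T]\times\R^n$ and let $\|\varphi\|_{2+\alpha}=\|\varphi\|_\alpha+\|\partial_t\varphi\|_\alpha+\|\bD\varphi\|_\alpha$. Under (A2), the theory of Bellman equations \cite[Section 6.4]{K2} gives $\|V^0\|_{2+2\alpha}<\infty$ for some $\alpha\in(0,1/2)$, which we fix. The classical regret of an action $v$ is
\[
\Delta(t,x,v)=\partial_tV^0(t,x)+H^{\gamma^0}(t,x,\bD V^0(t,x),v),\qquad\text{so that }\min_{v\in U}\Delta(t,x,v)=0.
\]

\begin{description}
\item[(A3)] There is a $\nu>0$ such that $\partial_{vv}^2\Delta\ge\nu I$.
\end{description}

This is a condition on the classical problem only. It holds, for example, if $b+h:\gamma^0$ and $\sigma\gamma^0\sigma^T$ are affine in $v$ and $f+g:\gamma^0$ is uniformly strongly convex in $v$. The zero $u^0(t,x)$ of $\Delta(t,x,\cdot)$ is then unique, and
\begin{equation}
\tfrac\nu2|v-u^0(t,x)|^2\le\Delta(t,x,v). \label{growth}
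\end{equation}
We say that \emph{the ambiguity is at most $\eps$} if $|\gamma-\gamma^0|\le\eps$ for all $\gamma\in\Gamma$. The next condition is used only to attain the robust minimum.

\begin{description}
\item[(E)] At least one of the following holds: (E1) $\tilde G$ has a Lipschitz gradient; (E2) $h$, $\sigma$, $g$ do not depend on $v$; (E3) $n=d=1$ and $b=f=0$.
\end{description}

\begin{proposition}\label{reg}
Let (A1)--(A3) hold. There exist $\eps_1,C>0$, independent of $\Gamma$ and $\tilde G$, such that the following holds if the ambiguity is at most $\eps\in(0,\eps_1]$.
\begin{description}
\item[(i)] $\|V-V^0\|_{2+\alpha}\le C\eps$.
\item[(ii)] The robust regret $\Sigma(t,x,v)=\partial_tV+H(t,x,\bD V,v)\ge0$ has a unique zero $\hat u(t,x)\in U$. The function $\hat u$ is uniformly continuous, and
\begin{equation}
\Delta(t,x,\hat u(t,x))\le C\eps^2,\qquad\Sigma\le2\Delta+C\eps^2. \label{regrets}
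\end{equation}
\item[(iii)] Under (E), $\hat u$ is Lipschitz in $x$ uniformly in $t$. If $\tilde G$ is linear, then this Lipschitz constant and $\|DV\|_{2+\alpha}$ are at most $C$.
\end{description}
\end{proposition}

The proof is in the appendix. Taking $\Gamma=\{\gamma^0\}$ shows that $\partial_x\Delta$ exists, and is bounded, continuous, and Lipschitz in $v$.

Put $F_0=F(0,x_0,\bD V^0(0,x_0),u^0(0,x_0))$ and
\[
r(\gamma)=\tilde G(F_0)+\ell(\gamma)-\tfrac12F_0:\gamma\in[0,\infty].
\]
The zeros of $r$ are the worst-case volatilities at the initial point, computed from the classical solution. For $K\subset\Gamma$ and $t_0\in(0,T]$, set
\[
\cP(K,t_0)=\{P\in\cP:\ \qv_t/t\in K\text{ for all }t\in(0,t_0],\ P\text{-a.s.}\}.
\]
We can now state the first main result.

\begin{theorem}\label{free}
Let (A1)--(A3) hold and fix $\kappa>0$ and $t_0\in(0,T]$. There exist $\eps_0,c>0$, independent of $\Gamma$ and $\tilde G$, with the following property. Suppose that the ambiguity is at most $\eps\in(0,\eps_0]$, and that $K\subset\Gamma$ is a nonempty compact set on which $r>\kappa\eps$. Let $\eta>0$, or let $\eta=0$ if (E) holds.
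\begin{description}
\item[(i)] For each $\bar u\in\cU$ there is a $u\in\cU_\eta^*$ such that
\begin{equation}
\|u-\bar u\|_P^2\le C_\eps E_P\int_0^TI_{\{\Delta(t,X_t^{\bar u},\bar u_t)>c\eps\}}dt\quad\text{for all }P\in\cP(K,t_0), \label{tube}
\end{equation}
where $C_\eps$ does not depend on $\bar u$ or $P$.
\item[(ii)] There is a $u^*\in\cU_\eta^*$ such that $J_{P_\gamma}(u^*)=V^\gamma(0,x_0)$ for all $\gamma\in K$.
\item[(iii)] If $\sigma$ does not depend on $v$, then
\[
\inf_{u\in\cU_\eta^*}J_P(u)=\inf_{u\in\cU_P}J_P(u)\quad\text{for all }P\in\cP(K,t_0).
\]
\end{description}
\end{theorem}

\begin{proof}
We proceed in six steps.

Step 1: Choice of the constants.

Choose $\delta\in(0,t_0/2]$ such that $|F(t,x,\bD V^0,u^0(t,x))-F_0|\le\kappa/4$ whenever $t+|x-x_0|\le2\delta$. Since the coefficients are bounded, there is a $C_0$ such that
\begin{equation}
E_P\left[(\tau'-\tau+|X_{\tau'}^u-X_\tau^u|)^2\right]\le C_0E_P[\tau'-\tau] \label{move}
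\end{equation}
for all $\eps\le1$, $P\in\cP$, $u\in\cU$ and $\tau\le\tau'$ in $\mathcal T_P$. Choose $c\in(0,1/2]$ with
\begin{equation}
5c(1+C_0T\delta^{-2})\le\kappa/2. \label{c}
\end{equation}
Take $\eps_0\le\eps_1\wedge1$ so small that $\gamma\ge\gamma^0/2$ on $\Gamma$, and that $C\eps_0\le c/2$ for the constants $C$ in (\ref{regrets}) and in (\ref{bayes}) below. By (\ref{growth}) and Proposition \ref{reg}(i), we may also require that
\begin{equation}
|F(t,x,\bD V(t,x),v)-F_0|\le\kappa/2\quad\text{if }t+|x-x_0|\le2\delta\text{ and }\Delta(t,x,v)\le\eps. \label{near}
\end{equation}

Step 2: Construction of the control.

Under (E), let $\tilde u=\hat u$. Otherwise let $\tilde u$ be a sufficiently fine mollification of $\hat u$ in $x$. In both cases $\tilde u$ is $U$-valued, uniformly continuous and Lipschitz in $x$, and
\[
\Sigma(t,x,\tilde u(t,x))\le\eta/T,\qquad\Delta(t,x,\tilde u(t,x))\le c\eps.
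\]
The set $\{r\le\kappa\eps\}$ is closed and disjoint from $K$. Take a Lipschitz function $\phi:\mathbb S_d\to[0,1]$ that vanishes on this set and equals $1$ on $K$. For a state process $X$ and $t>0$, set
\[
\theta_t=\phi\left(\frac{\qv_{t\wedge t_0}}{t\wedge t_0}\right),\qquad\rho_t=\sup_{s\le t}(s+|X_s-x_0|),
\]
and
\begin{equation}
\chi_t=\theta_t\wedge\inf_{0<s\le t}\left\{\theta_s+2(1-\rho_s/\delta)^+\right\}. \label{chi}
\end{equation}
Given $\bar u\in\cU$, put $\varsigma(a)=1\wedge(2-a/(c\eps))^+$ and consider the feedback
\begin{equation}
u_t=\tilde u(t,X_t)+\chi_t\,\varsigma(\Delta(t,X_t,\bar u_t))\,(\bar u_t-\tilde u(t,X_t)). \label{feedback}
\end{equation}

If $X$ is the state of an admissible control, then $\chi\in M_G^2(0,T)$. To see this, fix a small $s_0>0$. The times $s<s_0$ in the infimum play no role outside the event $\{\rho_{s_0}>\delta/2\}$, whose capacity tends to $0$ with $s_0$. On $[s_0,T]$ the process $\theta$ is Lipschitz in time, so the infimum and the supremum are $L_G^2$-limits of their versions on finite grids, uniformly in $t$.

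Hence the right side of (\ref{feedback}) belongs to $\cU$. It is also Lipschitz in $(X_s)_{s\le t}$ for the supremum norm. Picard iteration therefore gives a $u\in\cU$ that satisfies (\ref{feedback}) with $X=X^u$. By convexity, $\Delta(t,X_t,u_t)\le2c\eps\le\eps$. Then (\ref{regrets}) gives
\begin{equation}
\Sigma_t:=\Sigma(t,X_t,u_t)\le\eta/T+5c\eps I_{\{\chi_t>0\}}. \label{spend}
\end{equation}

Step 3: $u\in\cU_\eta^*$.

Fix $P\in\cP$ with $E_P[\Lambda_T]<\infty$. Put $F_t=F(t,X_t,\bD V(t,X_t),u_t)$ for $t>0$, and let
\[
R_t=\tilde G(F_t)+\ell(\gamma_t)-\tfrac12F_t:\gamma_t\ge0
\]
be the rate at which nature gives up cost. It\^o's formula yields
\begin{equation}
E_P[\xi_T^u-\Lambda_T]=V(0,x_0)+E_P\int_0^T(\Sigma_t-R_t)dt. \label{balance}
\end{equation}
For $i=1,2$, let $\tau_i$ be the first time at which $\rho$ reaches $i\delta$. Then $0<\tau_1<\tau_2\le t_0$. Set $L=\int_0^{\tau_2}I_{\{\chi_t>0\}}dt$.

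For $\gamma\in\Gamma$, the function $A\mapsto\tilde G(A)-\frac12A:\gamma$ is $\eps$-Lipschitz. By (\ref{near}), we thus have $R_t\ge r(\gamma_t)-\kappa\eps/2$ on $(0,\tau_2]$. If $s\le\tau_2$ and $\chi_s>0$, then $\theta_s>0$, and Jensen's inequality gives
\[
\int_0^sR_tdt\ge s\,r(\qv_s/s)-s\kappa\eps/2\ge s\kappa\eps/2.
\]
The supremum of these $s$ is at least $L$. Since $R\ge0$, it follows that
\begin{equation}
\int_0^TR_tdt\ge\kappa\eps L/2. \label{earn}
\end{equation}

Next we bound the time after $\tau_2$ during which $\chi>0$. For $t\ge\tau_1$, the term $s=t$ of the infimum in (\ref{chi}) equals $\theta_t$. Hence $\chi$ is continuous and nonincreasing on $[\tau_1,T]$. Let $\zeta=\tau_2\wedge\inf\{t\ge\tau_1:\chi_t=0\}$, so that $\zeta-\tau_1\le L$. On $\{\chi_{\tau_2}>0\}$ we have $\zeta=\tau_2$, and so $\zeta-\tau_1+|X_\zeta-X_{\tau_1}|\ge\delta$. By (\ref{move}), $P(\chi_{\tau_2}>0)\le C_0\delta^{-2}E_P[L]$. Therefore
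\begin{equation}
E_P\int_0^TI_{\{\chi_t>0\}}dt\le E_P[L]+TP(\chi_{\tau_2}>0)\le(1+C_0T\delta^{-2})E_P[L]. \label{occupation}
\end{equation}
Combining (\ref{c}) with (\ref{spend})--(\ref{occupation}) gives $E_P[\xi_T^u-\Lambda_T]\le V(0,x_0)+\eta$. Lemma \ref{rep} shows that $u\in\cU_\eta^*$.

Step 4: Proof of (i).

Under $P\in\cP(K,t_0)$ we have $\theta\equiv1$, and hence $\chi\equiv1$. Since $\Delta$ is Lipschitz in $x$,
\[
|u_t-\bar u_t|\le C\bigl(1-\varsigma(\Delta(t,X_t,\bar u_t))\bigr)\le CI_{\{\Delta(t,X_t^{\bar u},\bar u_t)>c\eps\}}+\frac C{c\eps}|X_t-X_t^{\bar u}|.
\]
Now (\ref{stab}) and Gronwall's inequality give (\ref{tube}).

Step 5: Proof of (ii).

For each $\gamma\in\Gamma$, apply Proposition \ref{reg} with $\{\gamma\}$ in place of $\Gamma$. We obtain an optimal feedback $u^\gamma(t,x)$ for the model $P_\gamma$. It is Lipschitz in $x$ uniformly in $(t,\gamma)$ and satisfies $\Delta(t,x,u^\gamma(t,x))\le c\eps$. The functions $V^\gamma$ are bounded in $\|\cdot\|_{2+\alpha}$, and comparison gives $|V^\gamma-V^{\gamma'}|\le C|\gamma-\gamma'|$. By interpolation, $\bD V^\gamma$ is uniformly continuous in $(t,x,\gamma)$. By strong convexity (see Step 1 of the appendix), so is $u^\gamma$.

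The process $\qv_t/t$ is $\Gamma$-valued and belongs to $M_G^2$. Thus the feedback $u^\gamma(t,x)|_{\gamma=\qv_t/t}$ generates a control $\bar u\in\cU$. This control is optimal under every $P_\gamma$, and the right side of (\ref{tube}) vanishes for it. Since $P_\gamma\in\cP(K,t_0)$ for $\gamma\in K$, the control given by (i) proves (ii).

Step 6: Proof of (iii).

Fix $P\in\cP(K,t_0)$. It\^o's formula for $V^0$ gives, for every $u\in\cU_P$,
\[
J_P(u)=V^0(0,x_0)+E_P\int_0^T\bigl(\Delta(t,X_t^u,u_t)+e_t(X_t^u,u_t)\bigr)dt,
\]
where $e_t(x,v)=\frac12F(t,x,\bD V^0(t,x),v):(\gamma_t-\gamma^0)$. We have
\begin{equation}
|\partial_xe_t|+|\partial_ve_t|\le C\eps,\qquad|\partial_x\Delta(t,x,v)|\le C|v-u^0(t,x)|. \label{small}
\end{equation}
The second bound holds because $\partial_x\Delta$ is Lipschitz in $v$ and vanishes at the zeros of the nonnegative function $\Delta$.

Let $\beta>0$. By Ekeland's principle \cite{Ek}, there is a $u\in\cU_P$ with $J_P(u)\le\inf_{\cU_P}J_P+\beta$ and $J_P(u')\ge J_P(u)-\beta\|u'-u\|_P$ for all $u'\in\cU_P$. Put $\bar b_t=b+h:\gamma_t$, and let $\sigma^i$ be the $i$th column of $\sigma$. With all coefficients evaluated along $(X^u,u)$, the adjoint equation
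\[
dp_t=-\Bigl[(\partial_x\bar b_t)^Tp_t+\sum_{i,j}\gamma_t^{ij}(\partial_x\sigma^i)^Tq_t^j+\partial_x\Delta+\partial_xe_t\Bigr]dt+q_tdB_t+dM_t,\quad p_T=0,
\]
has a square integrable solution with $M$ orthogonal to $B$ (see \cite{EH}). Since $\sigma$ is uncontrolled, the derivative of $J_P$ at $u$ in the direction $u'-u$ is $E_P\int_0^T\Pi_t\cdot(u'_t-u_t)dt$, where $\Pi_t=\partial_v\Delta+\partial_ve_t+(\partial_v\bar b_t)^Tp_t$.

Write $u_t^0=u^0(t,X_t^u)$, $\Delta_t=\Delta(t,X_t^u,u_t)$ and $j_t=(\Pi_t\cdot(u_t-u_t^0))^+$. Choosing $u'=u^0$ on $\{j>0\}$ and $u'=u$ elsewhere gives $E_P\int_0^Tj_tdt\le C\beta$. By (\ref{growth}) and convexity,
\[
\tfrac\nu2|u_t-u_t^0|^2\le\Delta_t\le\partial_v\Delta\cdot(u_t-u_t^0)\le j_t+C(\eps+|p_t|)|u_t-u_t^0|.
\]
Hence $|u_t-u_t^0|^2+\Delta_t\le C(\eps^2+|p_t|^2+j_t)$. The estimate for linear BSDEs and (\ref{small}) then give
\[
|p_t|^2\le CE_P\left[\left.\int_t^T(\eps^2+|p_s|^2+j_s)ds\right|\mathcal F_t^P\right].
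\]
By Gronwall's inequality for conditional expectations,
\begin{equation}
\Delta_t\le C\eps^2+Cj_t+CE_P\left[\left.\int_0^Tj_sds\right|\mathcal F_t^P\right], \label{bayes}
\end{equation}
where $C$ is independent of $P$, $\eps$ and $\beta$. As $C\eps^2\le c\eps/2$, we get $E_P\int_0^T(\Delta_t-c\eps/2)^+dt\le C\beta$.

Both this expression and $J_P$ are Lipschitz in $u$ for $\|\cdot\|_P$. Since $\cU$ is dense, there is a $\bar u\in\cU$ that satisfies the same two bounds with $2\beta$ in place of $\beta$. By Markov's inequality, the right side of (\ref{tube}) tends to $0$ as $\beta\downarrow0$. The controls given by (i) therefore form a minimizing family for $J_P$.
\end{proof}

\begin{remark}
Let $\tilde G=G$, let $\Gamma$ be the ball of radius $\eps$ around $\gamma^0$, and suppose $F_0\ne0$. Then $r(\gamma)\ge\frac12(\eps-|\gamma-\gamma^0|)|F_0|$. For any fixed $\vartheta\in(0,1)$ and all small $\eps$, we may therefore take for $K$ the concentric ball of radius $\vartheta\eps$. In case (E3), $F_0\ne0$ means $\partial_tV^0(0,x_0)\ne0$.
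\end{remark}

\begin{remark}
The set $\cP(K,t_0)$ is closed under mixtures. So (iii) says that, for uncontrolled diffusion, no prior on these models has its Bayes risk increased by the requirement $u\in\cU_\eta^*$. Part (i) explains why. Robust optimality tolerates a classical regret of order $\eps$, whereas adapting to a particular model needs only order $\eps^2$.
\end{remark}

We now drop (A2), (A3) and the smallness of the ambiguity. For $P\in\cP$ and $u\in\cU_P$, define
\[
S_P(u)=\sup_{Q\in\cM(P)}\ \sup_{\tau\in\mathcal T_P}E_Q[\xi_\tau^u-\Lambda_\tau].
\]
This is the superhedging price, in the model $P$, of an American option with payoff $\xi^u-\Lambda$. Our second main result shows that it is the least robust cost of behaving like $u$ under $P$.

\begin{theorem}\label{envelope}
Let (A1) hold, and let $P\in\cP$ be such that $\Lambda_T$ is $P$-essentially bounded. Then, for every $u\in\cU_P$,
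\[
\lim_{\delta\downarrow0}\ \inf\{J(u'):u'\in\cU,\ \|u'-u\|_P\le\delta\}=S_P(u).
\]
\end{theorem}

\begin{proof}
Write $t_k=kT/N$ for $0\le k\le N$. There are four steps.

Step 1: The lower bound.

Let $u'\in\cU$, $Q\in\cM(P)$ and $\tau\in\mathcal T_P$. Let $\tau_N$ be the first grid point strictly after $\tau$, with $\tau_N=T$ if $\tau=T$. Up to null sets, $\tau_N$ is a stopping time of $(\mathcal F_{t_k})$. By Theorem \ref{known}(ii) and Lemma \ref{rep}, $E_Q[\xi_{\tau_N}^{u'}-\Lambda_{\tau_N}]\le J(u')$. Letting $N\to\infty$ gives $S_P(u')\le J(u')$.

Since $U$ is bounded, convergence in $\|\cdot\|_P$ implies convergence in $\|\cdot\|_Q$. By (\ref{stab}), $S_P$ is thus a supremum of continuous functions on $\cU_P$. It is lower semicontinuous, and the lower bound follows.

Step 2: Superhedging under $P$.

Put $S=S_P(u)$ and $X=X^u$. We have $|\xi_t^u-\Lambda_t|\le C(1+|X_t|^2+\int_0^t|X_s|^2ds)$. Apply It\^o's formula to $e^{-C't}(1+|X_t|^2)$ with $C'$ large. This gives a constant $S'$ and a process $Z'$, square integrable under each $Q\in\cM(P)$, such that $\xi_t^u-\Lambda_t+S'+\int_0^tZ'dB\ge0$. Applying Theorem \ref{kramkov} to this process, we find a $Z$ with
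\begin{equation}
S+\int_0^tZ_sdB_s+\Lambda_t-\xi_t^u\ge0\quad\text{for all }t,\ P\text{-a.s.} \label{hedge}
\end{equation}

Step 3: An account that is defined in all models.

For $\bar u\in\cU$ and processes $\bar Z$, $\Theta$ in $M_G^0$ with values in $\R^d$ and $\mathbb S_d$, set
\[
\bar\Lambda_t=\frac12\int_0^t\Theta_s:d\qv_s-\int_0^t\tilde G(\Theta_s)ds,\qquad D_t=S+\int_0^t\bar Z_sdB_s+\bar\Lambda_t-\xi_t^{\bar u}.
\]
Then $D_t\in L_G^2(\Omega_t)$ and $D_0=S-V(0,x_0)\ge0$. Under every $Q\in\cP$ we have $\bar\Lambda\le\Lambda$, and hence
\begin{equation}
\xi_t^{\bar u}-\Lambda_t\le S+\int_0^t\bar Z_sdB_s-D_t. \label{account}
\end{equation}
The function $\ell$ is the supremum of countably many of the affine functions $\frac12A:\gamma-\tilde G(A)$. By monotone convergence and the density of $M_G^0$, we can choose $\Theta$ so that $E_P[\sup_t|\Lambda_t-\bar\Lambda_t|]$ is arbitrarily small. Fix $\eta\in(0,1)$. Approximating also $Z$ and $u$ in (\ref{hedge}), we arrange that
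\[
\|\bar u-u\|_P\le\eta,\qquad P\Bigl(\inf_{t\le T}D_t<-\eta\Bigr)\le\eta.
\]

Step 4: Switching when the account is exhausted.

By Theorem \ref{known}(i) and moment estimates, $\Eh[|D_t-D_s|^4]\le C|t-s|^2$. Choose $N$ such that $\Eh[\max_k|D_{t_k}-D_{t_{k-1}}|]\le\eta$. Choose elementary $\bar D_k\in L_G^2(\Omega_{t_k})$ with $\sum_k\Eh[|\bar D_k-D_{t_k}|]\le\eta^2$. Let $\tau$ be the first $t_k$ with $k\ge1$ and $\bar D_k<-2\eta$, and let $\tau=T$ if there is none. Then $I_{\{\tau=t_k\}}\in L_G^2(\Omega_{t_k})$. Comparing $D_\tau$ with the value at the preceding grid point, and using Markov's inequality, we get
\begin{equation}
E_Q[D_\tau]\ge-4\eta\quad\text{for all }Q\in\cP,\qquad P(\tau<T)\le2\eta. \label{switch}
\end{equation}

For $1\le k<N$, Theorem \ref{known}(ii) gives a $u^k\in\cU$ that equals $\bar u$ on $[0,t_k)$ and satisfies $\Eh[|\Et_{t_k}[\xi_T^{u^k}]-\xi_{t_k}^{\bar u}|]\le\eta/N$. Put $u^N=\bar u$ and
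\[
u'=\bar u+\sum_{k=1}^{N-1}(u^k-\bar u)I_{\{\tau=t_k\}}I_{[t_k,T]}\in\cU.
\]
On $\{\tau=t_k\}$ we have $\xi_T^{u'}=\xi_T^{u^k}$. For each $Q\in\cP$ with $E_Q[\Lambda_T]<\infty$, Lemma \ref{rep}, (\ref{account}) and (\ref{switch}) yield
\[
E_Q[\xi_T^{u'}-\Lambda_T]\le\sum_{k=1}^NE_Q\left[(\Et_{t_k}[\xi_T^{u^k}]-\Lambda_{t_k})I_{\{\tau=t_k\}}\right]\le E_Q[\xi_\tau^{\bar u}-\Lambda_\tau]+\eta\le S+5\eta.
\]
Thus $J(u')\le S+5\eta$, while $\|u'-u\|_P\le\eta+C\sqrt\eta$ by (\ref{switch}), with $C$ depending only on $T$ and $U$. Letting $\eta\downarrow0$ completes the proof.
\end{proof}

\begin{corollary}\label{criterion}
Let the assumptions of Theorem \ref{envelope} hold.
\begin{description}
\item[(i)] A process $u\in\cU_P$ is the $\|\cdot\|_P$-limit of a minimizing sequence for $J$ if and only if
\[
E_Q[\xi_\tau^u-\Lambda_\tau]\le V(0,x_0)\quad\text{for all }Q\in\cM(P)\text{ and }\tau\in\mathcal T_P.
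\]
\item[(ii)] Let $P=P_\gamma$ and $\pi=V-V^\gamma+\ell(\gamma)(T-t)$. If $u$ is optimal under $P_\gamma$, then
\[
S_P(u)-V(0,x_0)=\sup_{\tau\in\mathcal T_P}E_P[\pi(\tau,X_\tau^u)]-\pi(0,x_0).
\]
\end{description}
\end{corollary}

\begin{proof}
Part (i) follows from the theorem, since $S_P(u)\ge V(0,x_0)$. In (ii), $\cM(P)=\{P\}$ by L\'evy's characterization. Moreover, $\xi_t^u-(V-V^\gamma)(t,X_t^u)$ is a $P$-martingale by the classical DPP, and optional sampling gives the formula.
\end{proof}

Without ambiguity, $\xi^u$ is a submartingale and (i) is Bellman's martingale principle. With ambiguity, (i) only requires that immediate exercise of the option be optimal. This is what remains of the relation $Y_t^*=V(t,X_t^*)$ away from the reference probabilities.

When a classical optimizer fails this test, there is a trade-off between the two costs. Fix $\gamma$ with $\ell(\gamma)<\infty$ and set
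\[
W(t,x,\lambda)=\inf_{u\in\cU^t}\{J_{P_\gamma}(t,x,u)+\lambda J(t,x,u)\},\quad\lambda\ge0.
\]
Put $\mathcal L^v\varphi=\frac12\sigma\gamma\sigma^T:D^2\varphi+(b+h:\gamma)\cdot D\varphi$ and $f_\lambda=(1+\lambda)(f+g:\gamma)-\lambda\ell(\gamma)$. Consider
\begin{equation}
\max\Bigl\{\partial_t\Psi+\min_{v\in U}(\mathcal L^v\Psi+f_\lambda),\ V-\partial_\lambda\Psi\Bigr\}\le0,\qquad\Psi(T,x,\lambda)\ge(1+\lambda)\Phi(x). \label{VI}
\end{equation}
A supersolution of (\ref{VI}) is a continuous function $\Psi$ with two properties. First, $\Psi-\lambda V$ is nondecreasing in $\lambda$. Second, for each fixed $\lambda$, the function $\Psi$ is Lipschitz in $x$ uniformly in $t$, satisfies the terminal inequality, and satisfies $\partial_t\Psi+\min_v(\mathcal L^v\Psi+f_\lambda)\le0$ in the viscosity sense.

\begin{theorem}\label{frontier}
Let (A1) hold and let $\ell(\gamma)<\infty$. Then $W$ is the least supersolution of (\ref{VI}), and
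\begin{equation}
\lim_{\eta\downarrow0}\ \inf_{u\in\cU_\eta^*}J_{P_\gamma}(u)=\sup_{\lambda\ge0}\{W(0,x_0,\lambda)-\lambda V(0,x_0)\}. \label{best}
\end{equation}
\end{theorem}

\begin{proof}
Write $E=E_{P_\gamma}$. Theorem \ref{envelope}, applied on $[t,T]$ with initial state $x$, gives
\begin{equation}
W(t,x,\lambda)=\inf_u\Bigl\{E[\xi_T^u]+\lambda\sup_\tau E[\xi_\tau^u-\ell(\gamma)(\tau-t)]\Bigr\}, \label{W}
\end{equation}
where controls and stopping times refer to the Brownian increments after $t$.

Step 1: Discretization.

Let $t_k=kT/N$. For $t<T$, define $W^N$ by restricting $\tau$ in (\ref{W}) to the grid points in $(t,T]$. Define $w_k(x,\lambda)$ by taking $t=t_k$ and $\tau\in\{t_k,\dots,t_N\}$, so that $w_N=(1+\lambda)\Phi$. The fourth moment of the oscillation of $\xi^u$ on a grid interval is at most $C(1+|x|)^4N^{-2}$. Hence
\begin{equation}
|W^N-W|+|w_k-W(t_k,\cdot,\cdot)|\le C\lambda(1+|x|)N^{-1/4}. \label{rate}
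\end{equation}
Let $\mathbb T_{t,s}^\lambda\varphi(x)=\inf_uE[\int_t^sf_\lambda(t',X_{t'}^u,u_{t'})dt'+\varphi(X_s^u)]$ be the classical Bellman semigroup. We claim that, for $k<N$,
\begin{align}
W^N(t,\cdot,\lambda)&=\mathbb T_{t,t_{k+1}}^\lambda w_{k+1}(\cdot,\lambda),\quad t\in[t_k,t_{k+1}), \label{rec1}\\
w_k(x,\lambda)&=\max_{0\le\mu\le\lambda}\{W^N(t_k,x,\mu)+(\lambda-\mu)V(t_k,x)\}. \label{rec2}
\end{align}

Step 2: Proof of the recursion.

Let $S^u$ be the value at $t_{k+1}$ of the discrete Snell envelope of $\xi_{t_j}^u-\ell(\gamma)(t_j-t)$. Then $W^N=\inf_uE[\xi_T^u+\lambda S^u]$. Conditionally on the path up to $t_{k+1}$, this objective equals the integral of $f_\lambda$ over $[t,t_{k+1}]$ plus the objective defining $w_{k+1}(X_{t_{k+1}}^u,\lambda)$, evaluated at the shifted control. This gives $\ge$ in (\ref{rec1}). The latter objective is Lipschitz in the initial state uniformly in the control. Pasting nearly optimal controls over a fine partition of $\R^n$ therefore gives $\le$.

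Now take $t=t_k$ and $\zeta^u=(\xi_T^u,S^u)$, and let $\mathcal C\subset\R^2$ be the closure of the bounded set of all $E[\zeta^u]$. We show that $\mathcal C$ is convex. Given $u^1$, $u^2$ and $\vartheta\in(0,1)$, replace both controls by the same constant on $[t_k,t_k+\delta]$. Afterwards use $u^1$ on an event of probability $\vartheta$ determined by the increments on that interval, and $u^2$ on its complement. The map $u\mapsto\zeta^u$ is continuous into $L^1$ by (\ref{stab}). By Blumenthal's law, the conditional expectation of $\zeta^{u^i}$ at time $t_k+\delta$ tends to $E[\zeta^{u^i}]$ in $L^1$ as $\delta\downarrow0$. So the expectation for the mixed control tends to $\vartheta E[\zeta^{u^1}]+(1-\vartheta)E[\zeta^{u^2}]$. Since
\[
w_k(x,\lambda)=\min_{(y_1,y_2)\in\mathcal C}\ \max_{0\le\mu\le\lambda}\{y_1+\mu y_2+(\lambda-\mu)V(t_k,x)\},
\]
the minimax theorem gives (\ref{rec2}).

Step 3: Passage to the limit.

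By its definition, $W$ is Lipschitz in $x$ and in $\lambda$, with constants $C(1+\lambda)$ and $C(1+|x|)$, and $W-\lambda V$ is nondecreasing in $\lambda$. Continuity in $t$ follows from (\ref{rate}) and (\ref{rec1}). Since $w_k\ge W^N(t_k,\cdot,\cdot)$, iterating (\ref{rec1}) and letting $N\to\infty$ gives $W(t,\cdot,\lambda)\ge\mathbb T_{t,s}^\lambda W(s,\cdot,\lambda)$ for $t\le s$. This implies the viscosity inequality in the usual way, so $W$ is a supersolution.

Let $\Psi$ be any supersolution. Then $\Psi(T,\cdot,\cdot)\ge w_N$. Suppose $\Psi(t_{k+1},\cdot,\cdot)\ge w_{k+1}$. The comparison principle for Bellman equations (see \cite{YZ}) and (\ref{rec1}) give $\Psi\ge W^N$ on $[t_k,t_{k+1})$. Monotonicity of $\Psi-\lambda V$ and (\ref{rec2}) then give $\Psi(t_k,\cdot,\cdot)\ge w_k$. By induction and (\ref{rate}), $\Psi\ge W$.

Finally, let $I_\eta=\inf_{\cU_\eta^*}J_{P_\gamma}$. Separating the controls inside and outside $\cU_\eta^*$ gives
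\[
I_\eta\wedge(V^\gamma(0,x_0)+\lambda\eta)\le W(0,x_0,\lambda)-\lambda V(0,x_0)\le I_\eta+\lambda\eta.
\]
Let $\lambda\to\infty$ in the first inequality and $\eta\downarrow0$ in the second. This proves (\ref{best}).
\end{proof}

We close with a system for which the threshold can be computed. It has $\sigma=0$, so it falls under Theorem \ref{envelope} and not under Theorem \ref{free}. It illustrates the roles of the size of the ambiguity and of $F_0$.

\begin{example}\label{exa}
Let $n=d=T=1$, $\Gamma=[\underline\gamma,\bar\gamma]$, $\tilde G=G$, $U=[-\bar\gamma,0]$ and $x_0\ge0$. Consider
\[
dX_t^u=u_tdt,\qquad J(u)=\Eh\left[\int_0^1\tfrac12u_t^2dt+\int_0^1(X_t^u+\bar\gamma t)d\qv_t\right].
\]
Here $F_0=2x_0$. Direct calculation gives
\[
V^\gamma(t,x)=\gamma\left((1-t)x+\tfrac12\bar\gamma(1-t^2)\right)-\tfrac16\gamma^2(1-t)^3,\qquad u_t^\gamma=-\gamma(1-t),
\]
and $J_{P_\gamma}(u)=V^\gamma(0,x_0)+\frac12\|u-u^\gamma\|_{P_\gamma}^2$. Since $X_t^u+\bar\gamma t$ is nondecreasing, $V=V^{\bar\gamma}$ on $\{x+\bar\gamma t\ge0\}$, and
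\begin{equation}
\frac{d\xi_t^u}{dt}=\tfrac12(u_t-u_t^{\bar\gamma})^2-(\bar\gamma-\gamma_t)(X_t^u+\bar\gamma t). \label{exa-drift}
\end{equation}
The HJB equation selects $u^{\bar\gamma}$, which loses $(\bar\gamma-\gamma)^2/6$ under $P_\gamma$.

For $u=u^\gamma$ under $P_\gamma$, the right side of (\ref{exa-drift}) is deterministic and nonincreasing, with initial value $(\bar\gamma-\gamma)(\frac12(\bar\gamma-\gamma)-x_0)$. By Corollary \ref{criterion}, $J$ and $J_{P_\gamma}$ have a common minimizing sequence if and only if
\[
\bar\gamma-\gamma\le2x_0.
\]
So robustness has a positive price when $\gamma$ is far from the worst case, and for every $\gamma<\bar\gamma$ when $F_0=0$.

If $\bar\gamma-\underline\gamma\le x_0/2$, then the control $u_t^*=-(1-t)\qv_t/t$ is optimal for $J$ and for every $J_{P_\gamma}$, $\gamma\in\Gamma$. Indeed, Hardy's inequality gives
\[
\frac12\int_0^1(u_t^*-u_t^{\bar\gamma})^2dt\le2\int_0^1(\bar\gamma-\gamma_t)^2dt\le x_0\int_0^1(\bar\gamma-\gamma_t)dt,
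\]
so $\xi_1^{u^*}\le V(0,x_0)$ by (\ref{exa-drift}). Under $P_\gamma$ its adjoint process is $\gamma(1-t)$, whereas $\partial_xV(t,X_t^{u^*})=\bar\gamma(1-t)$.
\end{example}

\section*{Appendix}
\stepcounter{section}

\textbf{Proof of Proposition \ref{reg}.} Write $y=(t,x)$ and $H^{\gamma^0}(y,z,v)=a(y,v)\cdot z+f+g:\gamma^0$, which defines $a$. Put
\[
\psi(A)=\tilde G(A)-\tfrac12A:\gamma^0=\max_{\gamma\in\Gamma}\left\{\tfrac12A:(\gamma-\gamma^0)-\ell(\gamma)\right\}.
\]
Then $H=H^{\gamma^0}+\psi(F)$, $\psi(0)=0$, and $\psi$ is $\eps/2$-Lipschitz.

Step 1: Perturbation of minima.

For bounded $z$, $\psi(F)$ is a supremum of functions whose Hessians in $v$ are at least $-C\eps I$. By (A3), there is thus a $\rho_0\in(0,1]$ such that $H^{\gamma^0}(y,z,\cdot)$ and $H(y,z,\cdot)$ are $\nu/2$-strongly convex whenever $|z-\bD V^0(y)|\le\rho_0$ and $\eps\le\rho_0$.

Let $\varphi$ and $e$ be Lipschitz on $U$, with $\varphi$ being $\nu/2$-strongly convex. If $v$ minimizes $\varphi$ and $v'$ minimizes $\varphi+e$, then $\frac\nu4|v'-v|^2\le\varphi(v')-\varphi(v)\le\mathrm{Lip}(e)|v'-v|$. Therefore
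\begin{equation}
|v'-v|\le C\,\mathrm{Lip}(e),\qquad\varphi(v')-\varphi(v)\le C\,\mathrm{Lip}(e)^2. \label{min1}
\end{equation}
For two such pairs $(\varphi_i,e_i)$, $i=0,1$, the numbers $n_i=\min(\varphi_i+e_i)-\min\varphi_i$ satisfy
\begin{equation}
|n_1-n_0|\le C\max_i\mathrm{Lip}(e_i)\,\mathrm{Lip}(\varphi_1-\varphi_0)+\sup|e_1-e_0|. \label{min2}
\end{equation}
To see this, interpolate the pairs linearly in $s\in[0,1]$, with minimizers $v_s$ and $v_s'$. The function $n_s$ is Lipschitz, with derivative $(\varphi_1-\varphi_0)(v_s')-(\varphi_1-\varphi_0)(v_s)+(e_1-e_0)(v_s')$ for a.e. $s$. Now apply (\ref{min1}).

Step 2: Proof of (i).

Let $\|\pi\|_{2+\alpha}\le\rho\le\rho_0/2$ and $w=\bD\pi$. The function $V^0+\pi$ solves (\ref{HJB}) if and only if
\begin{equation}
\partial_t\pi+a(y,u^0(y))\cdot\bD\pi=-N_1-N_2,\qquad\pi(T,\cdot)=0, \label{linear}
\end{equation}
where
\begin{align*}
N_1&=\min_v\{\Delta+a\cdot w\}-a(y,u^0(y))\cdot w,\\
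N_2&=\min_v\{\Delta+a\cdot w+\psi(F(y,\bD V^0+w,v))\}-\min_v\{\Delta+a\cdot w\}.
\end{align*}
We have $|N_2|\le C\eps$, and (\ref{min2}) gives $\|N_2\|_\alpha\le C\eps$. Let $v^s(y)$ minimize $\Delta+s\,a\cdot w$. Differentiating the minimum in $s$ gives
\[
N_1(y)=\int_0^1\bigl[a(y,v^s(y))-a(y,u^0(y))\bigr]\cdot w(y)\,ds.
\]
By (\ref{min1}), the bracket is bounded by $C\rho$. Again by (\ref{min1}), its increment between two points at parabolic distance $\delta\le1$ is at most $C(\delta^{2\alpha}+\rho\delta^\alpha)$. Since $\rho\wedge\delta^{2\alpha}\le\sqrt\rho\,\delta^\alpha$, we obtain $\|N_1\|_\alpha\le C\rho^{3/2}$.

Map $\pi$ to the bounded solution of the linear problem (\ref{linear}) whose right side is computed from $\pi$. By the Schauder estimate, the image has norm at most $C_1(\eps+\rho^{3/2})$. For $\rho=2C_1\eps$ and small $\eps$, the ball of radius $\rho$ is therefore mapped into itself. This ball is convex, and is compact for locally uniform convergence of $(\pi,\partial_t\pi,\bD\pi)$. The map is continuous for this topology by uniqueness for the linear problem. The Schauder--Tychonoff theorem gives a fixed point $\pi$, and $V=V^0+\pi$ by Theorem \ref{known}(i).

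Step 3: Proof of (ii).

The function $\Sigma$ is uniformly continuous and $\nu/2$-strongly convex in $v$, so $\hat u$ is unique and uniformly continuous. The difference $\Sigma-\Delta=\partial_t\pi+a\cdot w+\psi(F)$ is $C\eps$-Lipschitz in $v$. By (\ref{min1}), $|\hat u-u^0|\le C\eps$ and $\Delta(y,\hat u)\le C\eps^2$. Together with (\ref{growth}), this gives
\[
\Sigma(y,v)\le\Delta(y,v)+C\eps|v-\hat u(y)|\le2\Delta(y,v)+C\eps^2.
\]

Step 4: Proof of (iii).

Under (E1), the first derivatives of $H$ are Lipschitz for bounded $z$. By (\ref{min1}), the minimizer of $H(y,z,\cdot)$ is Lipschitz in $(y,z)$ on $\{|z-\bD V^0(y)|<\rho_0\}$. Hence $\min_vH$ has a Lipschitz gradient there. Small difference quotients of $V$ in $x$ therefore solve uniformly parabolic linear equations whose coefficients and right sides are bounded in $\|\cdot\|_\alpha$. Their terminal values are bounded in $C_b^3$. The Schauder estimate gives $\|DV\|_{2+\alpha}<\infty$, and so $\hat u$ is Lipschitz in $x$. If $\tilde G$ is linear, all these bounds are uniform.

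Under (E2), $\hat u$ minimizes the strongly convex function $DV\cdot b+f$. Since $D^2V$ is bounded, the claim follows from (\ref{min1}).

Under (E3), $\tilde G$ is strictly increasing, so $\hat u$ minimizes $H^{\gamma^0}(y,\bD V,\cdot)$. By (\ref{min1}), it suffices to show that $\partial_{xx}^2V$ is Lipschitz in $x$. For bounded $z$, the function $\min_vH$ is Lipschitz, and its slopes in the second derivative are bounded below by a positive constant. By (\ref{HJB}), it thus suffices to show that $\partial_tV$ is Lipschitz in $x$.

We use Kruzhkov's doubling of the space variable \cite{Kz}. The quotient $\varphi(t,x)=(V(t+s,x)-V(t,x))/s$ satisfies
\[
\partial_t\varphi+a_2\partial_{xx}^2\varphi+a_1\partial_x\varphi=a_0\quad\text{on }[0,T-s]\times\R,
\]
where $\varphi$, $a_0$, $a_1$, $a_2>0$ and $1/a_2$ are bounded uniformly in $s$. As $s\downarrow0$, $\varphi(T-s,\cdot)$ converges uniformly to the Lipschitz function $-\min_vH(T,\cdot,\bD\Phi,v)$. On the strip $0\le x-x'\le1$, the function $\varphi(t,x)-\varphi(t,x')$ is bounded, vanishes for $x=x'$, and has a bounded image under
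\[
\partial_t+a_2(t,x)\partial_{xx}^2+a_2(t,x')\partial_{x'x'}^2+a_1(t,x)\partial_x+a_1(t,x')\partial_{x'}.
\]
Choose $\mu$ large and then $C'$ large, both independently of $s$. Then $C'(1-e^{-\mu(x-x')})$ is a barrier for this operator on the strip, and the maximum principle gives
\[
|\varphi(t,x)-\varphi(t,x')|\le C'(1-e^{-\mu(x-x')})+o(1)\quad\text{as }s\downarrow0.
\]
Letting $s\downarrow0$ shows that $\partial_tV$ is Lipschitz in $x$. $\Box$

\end{document}
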